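# Sharp Rates for Running Averages in Attention-First Causal Transformers Across Context Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

One masked-attention block followed by a ReLU network is universal across context lengths, with an error bound logarithmic in the number \(p\) of parameters. We show that logarithmic decay is unavoidable even for the running mean of \(|z_j|\), which two ReLU units placed *before* attention compute exactly. When attention comes first, the optimal error is of order \((\log p)^{-2}\) for every fixed readout depth and arbitrary real weights. Accuracy \(\varepsilon\) therefore costs \(\exp(\Theta(\varepsilon^{-1/2}))\) parameters. For running averages of \(C^\beta\) functions, the optimal error is of order \((\log p)^{-2\beta}\), up to a power of \(\log\log p\) when the readout has one hidden layer. For the mean of \(|z_j|\), polynomial size is reached at readout depth \(\varepsilon^{-1}\), up to logarithmic factors, and not before. The lower bounds place complex zeros in the Laplace transform of the token law so as to freeze the readout layer by layer. The matching construction continues the logarithm of this transform analytically between its zeros.

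## 1 Introduction

A transformer alternates averaging over tokens with nonlinear maps of single tokens. We determine the cost of performing all the averaging first. The order of the two operations does not affect universality, but it changes the size needed for an elementary statistic from constant to exponential in \(\varepsilon^{-1/2}\).

**Universality and rates across context lengths.** Furuya, de Hoop and Peyré (2026), cited below as FHP, study one attention block followed by one hidden ReLU layer. Their Theorem B.3 approximates every \(\beta\)-smooth causal target with error \(O((\log\log p/\log p)^{\beta/(d+2)})\), uniformly in the length and in the modulus of continuity of the inputs. Their lower bound counts targets and applies to finite binary descriptions. They leave the case of real parameters open and show that the architecture has infinite VC dimension at fixed size. They also prove that depth does not enlarge the uniform closure, and leave its effect on efficiency open.

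**Lower bounds for one attention layer.** Communication arguments give size bounds at finite precision (Sanford et al., 2024). At infinite precision, Kozachinskiy (2024) and Hsu (2026) prove bounds polynomial in the length for discrete tasks, and Rajaraman et al. (2026) bound the number of heads needed for Boolean functions. These works allow arbitrary token embeddings, under which our targets are trivial. Our bounds concern the linear embedding of real tokens used by FHP.

**Depth, moments and zeros.** Counting affine pieces gives lower bounds polynomial in \(1/\varepsilon\) for fixed-depth ReLU networks (Yarotsky, 2017). Matching moments is the classical obstruction to estimating a mean absolute value (Lepski et al., 1999; Cai and Low, 2011), but unbounded weights can amplify the unmatched moments. We instead fix gates one layer at a time, in the spirit of restriction arguments for threshold circuits (Impagliazzo et al., 1997). Our upper bound builds on the continuation of log-partition functions through zero-free regions (Barvinok, 2016). The use of Jensen's formula to select a curve avoiding the zeros appears in Eldar and Mehraban (2018). Here the continuation must succeed for every input law and fit in one hidden layer.

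**Contributions and organization.** Section 2 states the sharp rates (Theorem 2.1). They combine a lower bound for every readout depth and arbitrary real weights (Theorem 2.2) with matching constructions (Theorem 2.3). For the controlled integrators of FHP, the exponent \(\beta/(d+2)\) thus improves to \(2\beta\), and no modulus-independent bound improves it further. Appendices A and B contain the proofs.

## 2 All-resolution approximation of running averages

Tokens lie in the closed unit ball \(\Omega\subset\mathbb R^d\), and outputs are scalar. Positive constants \(c,C\) may change from line to line and depend only on \(d\) and \(\beta\) unless stated otherwise. The budget \(p\) always exceeds such a constant.

### 2.1 Attention-first causal transformers

**The architecture.** For \(z\in\Omega^n\), lift each token to \(\bar z_j=(z_j,j/n,1,0_H)\in\mathbb R^{d+H+2}\). Given rows \(Q_r,K_r,V_r\) and columns \(W_r\), define
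\[
T(z)_i=\mathcal R\Bigl(\bar z_i+\sum_{r=1}^H W_r
\frac{\sum_{j\le i}e^{(Q_r\bar z_i)(K_r\bar z_j)}V_r\bar z_j}{\sum_{j\le i}e^{(Q_r\bar z_i)(K_r\bar z_j)}}\Bigr),
\]
where the readout \(\mathcal R\) is a ReLU network.

**Parameter classes.** For \(1\le L\le p\), let \(\mathfrak S_{p,L}\) contain these transformers with at most \(L\) hidden readout layers and at most \(p\) matrix and bias entries. The entries are arbitrary real numbers. The subclass \(\mathfrak S^B_{p,L}\) has attention entries in \([-B,B]\) and an unrestricted readout. Theorem B.3 of FHP uses \(\mathfrak S^1_{p,1}\).

### 2.2 Targets and errors

**Running averages.** For \(g:\Omega\to\mathbb R\), put
\[
A_g(z)_i=\frac1i\sum_{j\le i}g(z_j),\qquad I_g(z)_i=\frac in A_g(z)_i .
\]
The family \(I_g\) is the controlled integrator of FHP (Example 2.8). It is \(\beta\)-smooth in their sense when \(g\in C^\beta\), with \(C^m=C^{m-1,1}\) at integer orders. We state the theorems for \(A_g\), and the proofs also cover \(I_g\).

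Our main example is \(\operatorname{abs}(z)=|\langle e_1,z\rangle|\). Since \(|x|=x_++(-x)_+\), two ReLU units followed by one uniform head compute \(A_{\operatorname{abs}}\) exactly at every length.

**Two notions of error.** An admissible modulus is a continuous, nondecreasing, concave \(\omega\) on \([0,1]\) with \(\omega(0)=0\). Let \(X_n^\omega\) contain the \(z\in\Omega^n\) with \(\|z_i-z_j\|\le\omega(|i-j|/n)\) for all \(i,j\). Set
\[
\operatorname{Err}_\omega(T;g)=\sup_n\sup_{z\in X_n^\omega}\max_{i\le n}|T(z)_i-A_g(z)_i|,
\]
and define \(\operatorname{Err}(T;g)\) with \(\Omega^n\) in place of \(X_n^\omega\). We write \(\mathcal E_{p,L}(g)\) for either of
\[
\inf_{T\in\mathfrak S_{p,L}}\operatorname{Err}(T;g)
\qquad\text{and}\qquad
\sup_\omega\inf_{T\in\mathfrak S^1_{p,L}}\operatorname{Err}_\omega(T;g).\tag{1}
\]
The first allows arbitrarily sharp attention. The second lets the network depend on the modulus, and is the quantity bounded by FHP.

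### 2.3 Sharp rates

**Theorem 2.1 (Optimal rates for running averages).** *The following hold for both quantities in (1).*

*(a) For every fixed \(L\ge1\), \(\ \mathcal E_{p,L}(\operatorname{abs})\asymp(\log p)^{-2}\).*

*(b) For every fixed \(\beta>0\) and \(L\ge2\),*
\[
\sup_{\|g\|_{C^\beta}\le1}\mathcal E_{p,L}(g)\asymp(\log p)^{-2\beta}.
\]
*For \(L=1\), the supremum lies between \(c(\log p)^{-2\beta}\) and \(C(\log\log p/\log p)^{2\beta}\).*

*(c) Fix a sufficiently large \(A\) and let \(p=\lceil\varepsilon^{-A}\rceil\). For small \(\varepsilon\), the least \(L\) with \(\mathcal E_{p,L}(\operatorname{abs})\le\varepsilon\) lies between \(c_A\varepsilon^{-1}\log^{-3}(1/\varepsilon)\) and \(C\varepsilon^{-1}\log^2(1/\varepsilon)\).*

The lower bounds follow from a statement at one finite length. Put
\[
\kappa=L\min\{L,\log p\}\log^2p .
\]

**Theorem 2.2 (Lower bound with real weights).** *Let \(B\ge1\), \(T\in\mathfrak S^B_{p,L}\), \(n\ge B^Ce^{C\kappa}\) and \(0<\lambda\le1\). Some \(z\in(\lambda\Omega)^n\) satisfies*
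\[
|T(z)_n-A_{\operatorname{abs}}(z)_n|\ge c\lambda/\kappa .
\]
*Moreover, there is a \(g\) with \(\|g\|_{C^\beta}\le1\), depending only on \((p,L,d,\beta)\), such that \(|T(z)_n-A_g(z)_n|\ge c\kappa^{-\beta}\) for some \(z\in\Omega^n\).*

*Sketch of proof.* A head evaluates a logarithmic derivative of a Laplace transform, so it is additive under convolution of token laws. We convolve binomial laws with small parity biases. The biases are chosen so that, one layer after another, no ReLU unit reacts to the smaller biases. The product of all the biases, which carries the sign of any one of them, still moves the target by \(c/\kappa\). See Appendix A. ∎

**Theorem 2.3 (Matching constructions).** *There are transformers, with attention entries in \([-1,1]\), as follows.*

*(a) Some \(T\in\mathfrak S^1_{p,1}\) has \(\operatorname{Err}(T;\operatorname{abs})\le C(\log p)^{-2}\).*

*(b) If \(\|g\|_{C^\beta}\le1\), some \(T\in\mathfrak S^1_{p,2}\) has \(\operatorname{Err}(T;g)\le C(\log p)^{-2\beta}\), and some \(T\in\mathfrak S^1_{p,1}\) has \(\operatorname{Err}(T;g)\le C(\log\log p/\log p)^{2\beta}\).*

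*(c) For every integer \(k\ge2\), some \(T\) with at most \(k^C\) parameters and \(Ck\log^2k\) hidden layers has \(\operatorname{Err}(T;\operatorname{abs})\le C/k\).*

*Sketch of proof.* The Laplace transform has \(O(\xi)\) zeros in a disc of radius \(\xi\). A random path from \(0\) to \(i\xi\) is therefore typically covered by about \(\sqrt\xi\) zero-free discs, unless the value at \(i\xi\) is negligible. Continuation along such a chain is linear in \(e^{O(\sqrt\xi)}\) head outputs. The same outputs test whether the next disc is zero-free, and one hidden layer carries out all the tests. See Appendix B. ∎

*Proof of Theorem 2.1.* Theorem 2.3 bounds both quantities from above. Every transformer has bounded attention entries, so Theorem 2.2 bounds the first from below. For the second, take \(B=1\), \(n=\lceil e^{C\kappa}\rceil\) and \(\omega(r)=2nr\), so that \(X_n^\omega=\Omega^n\). Finally, use \(\kappa\le L^2\log^2p\) in (a) and (b), and \(\kappa\le L\log^3p\) in (c). ∎

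**Remark 2.4 (One fixed modulus).** Taking \(\lambda=\min\{1,\omega(1/n)/2\}\) places the hard sequence in \(X_n^\omega\). For \(\gamma>0\) and the admissible modulus \(\omega(r)=\log^{-\gamma}(e^{1+\gamma}/r)\), every \(T\in\mathfrak S^1_{p,L}\) therefore has \(\operatorname{Err}_\omega(T;\operatorname{abs})\ge c_{\gamma,L}(\log p)^{-2-2\gamma}\).

**Remark 2.5 (Large weights are necessary).** If \(T\in\mathfrak S^1_{p,1}\) has readout entries bounded by \(p+1\), as in the learning class of FHP, then \(\operatorname{Err}(T;\operatorname{abs})\ge c\log\log p/\log p\). Indeed, by Bernstein's theorem, \(|x|\) is at uniform distance at least \(c/k\) on \([-1,1]\) from polynomials of degree \(k\). Duality gives two laws with \(k\) equal moments whose means of \(|x|\) differ by \(c/k\). Average each with the uniform law and realize them by Lemma A.5. Their heads differ by at most \(C^k/k!\), and the output is \(p^C\)-Lipschitz in the heads. Take \(k=\lceil C\log p/\log\log p\rceil\).

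## 3 Conclusion

Moving two ReLU units from before attention to after it costs either \(\exp(\Theta(\varepsilon^{-1/2}))\) parameters at fixed depth, or depth about \(\varepsilon^{-1}\) at polynomial size. The lower bound uses a linear token embedding, one attention block and a piecewise-affine readout. We do not determine the rate on a fixed Hölder input class, or the exponent for all \(\beta\)-smooth targets. Whether the factor \(\log\log p\) in Theorem 2.1(b) is needed also remains open.

## A Proof of Theorem 2.2

For a compactly supported measure \(\nu\) on \(\mathbb R\), write
\[
M_\nu(a)=\int e^{ax}\,d\nu(x),\qquad \Lambda_\nu=M_\nu'/M_\nu .
\]
We first freeze a ReLU network on sums of points of a rational curve. We then construct laws whose head outputs are such sums, and realize these laws exactly by finite sequences.

### A.1 Freezing the readout

Fix \(H\le p\), \(s_r\in\mathbb R\) and \(t_r\in[0,1]\), and put
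\[
\mathbf c(u)=\Bigl(\frac{s_ru}{1+t_ru}\Bigr)_{r\le H}.
\]
A *profile* is a function \(f(u)=\sum_rw_r\mathbf c(u)_r\) with real \(w_r\). It vanishes at zero, and a nonzero profile takes each value at most \(p\) times. Moreover, \(f'=P_f/\prod_r(1+t_ru)^2\) with \(\deg P_f\le2p\). Hence
\[
e^{-1}|P_f(u)|\le|f'(u)|\le4|P_f(u)|\qquad(u\in\mathbb C,\ |u|\le1/(2p)).\tag{2}
\]

We use Cartan's estimate in the following form (Levin, 1964, Chapter I, Theorem 11, with \(\eta=1/64\)). If \(h\) is holomorphic on \(|z|\le2e\varrho\) and \(h(0)=1\), then
\[
\log|h(z)|\ge-8\log\max_{|w|\le2e\varrho}|h(w)|
\]
for \(|z|\le\varrho\), outside discs whose radii sum to at most \(\varrho/16\).

**Lemma A.1 (Fresh variables freeze one layer).** *Let \(0<\sigma\le p^{-8}\), \(\delta=\sigma p^{-100}\) and \(k=\lceil7\log p\rceil\). Given at most \(p\) pairs \((b,f)\), with \(b\in\mathbb R\) and \(f\) a nonzero profile, there are \(u_1,\dots,u_k\in[\delta,\sigma]\) such that every pair satisfies*
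\[
\Bigl|b+\sum_{j=1}^kf(u_j)\Bigr|>p^2\sup_{|v|\le\delta}|f(v)|.
\]

*Proof.* Put \(S=\lceil34\log p\rceil\) and \(r_l=16^{-l}\sigma\). Then \(r_S\ge\sigma p^{-95}\). Draw the \(u_j\) independently by choosing \(l\) uniformly in \(\{1,\dots,S\}\) and then a uniform point of \([r_l/2,r_l]\). Their density is at most \(2/r_S\). Fix one pair.

*Good scales.* Let \(\mathsf m_l\) be the maximum of \(|f'|\) on the complex disc \(|u|\le r_l\), and put \(N_l=1+\log(\mathsf m_l/\mathsf m_S)\). By (2) and the degree bound, \(\mathsf m_0\le4e\,16^{2pS}\mathsf m_S\). Thus \(1=N_S\le\dots\le N_0\le p^2\). At most \(17\log p\) indices violate \(N_{l-1}\le\frac98N_l\), so at least half satisfy it.

For such an \(l\), choose \(|v|\le r_l\) with \(|f'(v)|=\mathsf m_l\). Apply Cartan's estimate to \(f'(v+\cdot)/f'(v)\) with \(\varrho=2r_l\), noting that \(1+4e<16\). On at least half of \([r_l/2,r_l]\),
\[
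\log|f'|\ge\log\mathsf m_l-8(N_{l-1}-N_l)\ge\log\mathsf m_l-N_l=\log\mathsf m_S-1 .
\]
Each \(u_j\) therefore lies in \(\mathcal G=\{u\in[0,\sigma]:|f'(u)|\ge\mathsf m_S/e\}\) with probability at least \(1/4\).

*Anticoncentration.* For every interval \(I\), change of variables gives \(|\mathcal G\cap f^{-1}(I)|\le ep|I|/\mathsf m_S\). Either no \(u_j\) lies in \(\mathcal G\), or some \(u_j\) does and we condition on the others. This yields
\[
\mathbb P\Bigl(\Bigl|b+\sum_jf(u_j)\Bigr|\le p^2\delta\mathsf m_S\Bigr)
\le(3/4)^k+\frac{4ekp^3\delta}{r_S}<\frac1p .
\]
Since \(|f(v)|\le\delta\mathsf m_S\) for \(|v|\le\delta\), a union bound finishes the proof. ∎

For deep readouts it is cheaper to reuse the same variables at every layer. The next lemma makes this possible.

**Lemma A.2 (Separated scales).** *Let \(0<\delta\le1/p\), \(\Gamma=\delta^{-4}\), \(q=\lceil\log_2(2p+2)\rceil\) and \(\rho_j=\Gamma^{-j}\). Let \(P\ne0\) have degree at most \(2p\). Suppose that, for each \(j\in\{1,\dots,q\}\), the point \(u_j\in[\rho_j,2\rho_j]\) is at distance at least \(\delta\rho_j\) from the zeros of \(P\). Then*
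\[
\max_j|P(u_j)|\ge\frac\delta8\max_{|v|\le\rho_{q+1}}|P(v)|.
\]

*Proof.* For \(0\le j\le q\), let \(n_j-1\) count the zeros of modulus at most \(\rho_j\Gamma^{-1/2}\). Since \(1\le n_q\le n_0<2^q\), some \(j\ge1\) has \(n_{j-1}\le2n_j\). Fix this \(j\) and \(|v|\le\rho_{q+1}\). For a zero \(z\), the ratio \(|u_j-z|/|v-z|\) is at least

- \(\Gamma^{1/2}/4\) for the \(n_j-1\) zeros with \(|z|\le\rho_j\Gamma^{-1/2}\);
- \(\delta/4\) for the at most \(n_j\) further zeros with \(|z|\le\rho_j\Gamma^{1/2}\);
- \((1+6\Gamma^{-1/2})^{-1}\) for the others.

The last two bounds use \(|v-z|\le|u_j-z|+3\rho_j\). The product of the ratios is at least \((\delta\Gamma^{1/2}/16)^{n_j-1}(\delta/4)(1+6\delta^2)^{-2p}\ge\delta/8\). ∎

**Proposition A.3 (Freezing all layers).** *There are integers \(q,m\), depending only on \((p,L)\), with \(m\) even, \(\max\{q,\log p\}\le m\le p^2\) and \(qm\le C\kappa\), such that the following holds. Let \(\mathbf x_0\in\mathbb R^H\), and let \(\mathcal N:\mathbb R^H\to\mathbb R\) be a ReLU network with at most \(L\) hidden layers of at most \(p\) units. There are \(u_1,\dots,u_q\in[2^{-m},p^{-8}]\) for which*
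\[
\operatorname{sign}\mathcal N\Bigl(\mathbf x_0+\sum_{j=1}^q\mathbf c(u_j)+\sum_{j=1}^q\mathbf c(v_j)\Bigr)
\]
*is constant over \(v\in[-2^{-m},2^{-m}]^q\).*

*Proof.* Regard the output as layer \(L+1\). Consider a set of values of \((u,v)\) on which all preactivations before layer \(l\) have constant sign. On this set, each preactivation of layer \(l\) is affine in the input. It therefore equals \(b+\sum_jf(u_j)+\sum_jf(v_j)\) for a profile \(f\). Zero profiles give constant signs and can be ignored.

*The case \(L\le\log p\).* Put \(\sigma_l=p^{-8-100(l-1)}\) and \(q=(L+1)k\), with \(k\) from Lemma A.1. Let \(m\) be the least even integer with \(2^{-m}\le\sigma_{L+2}\). Suppose that \((l-1)k\) of the \(u_j\) are fixed, and that the signs before layer \(l\) are constant when all other variables range over \([-\sigma_l,\sigma_l]\). Apply Lemma A.1 to layer \(l\) with \(\sigma=\sigma_l\), absorbing the fixed variables into \(b\). This fixes \(k\) more variables. At most \(2q\le p^2\) remain, so they cannot change any sign of layer \(l\) while they range over \([-\sigma_{l+1},\sigma_{l+1}]\). Induction proves the claim with \(qm\le CL^2\log^2p\).

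*The case \(L>\log p\).* Put \(\eta=p^{-5}\) and \(\delta=\eta^{2L+2}\). Take \(q,\rho_j\) from Lemma A.2, and put \(\tau=\rho_{q+1}\). Let \(m\) be the least even integer with \(2^{-m}\le\eta\tau\). Then \(m\le CL\log^2p\) and \(qm\le CL\log^3p\).

Start from \(I_j=[\rho_j,2\rho_j]\). Suppose that \(|I_j|=\eta^{2l-2}\rho_j\) and that the signs before layer \(l\) are constant on \(\prod_jI_j\times[-2^{-m},2^{-m}]^q\). The polynomials \(P_f\) of layer \(l\) have at most \(2p^2\) zeros in total. Among \(p^5\) equal parts of \(I_j\), choose a part \(I_j'\) at distance at least \(p|I_j'|\) from all these zeros. By (2), each \(f'\) has constant sign on \(I_j'\) and varies there by a factor at most \(4e(1+1/p)^{2p}\le4e^3\).

For each profile, put \(\Delta_f=\max_j|I_j'|\sup_{I_j'}|f'|\). Since \(|I_j'|\ge\delta\rho_j\), Lemma A.2 and (2) give
\[
\Delta_f\ge c\delta^2\rho_q\sup_{|v|\le\tau}|f'(v)|\ge\tau\sup_{|v|\le\tau}|f'(v)|.
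\]
Thus \(|f(v)|\le\eta\Delta_f\) for \(|v|\le2^{-m}\). Draw \(u_j\) uniformly and independently in \(I_j'\). Conditioning on all coordinates except one that attains \(\Delta_f\) gives
\[
\mathbb P\Bigl(\Bigl|b+\sum_jf(u_j)\Bigr|\le2q\eta\Delta_f\Bigr)\le Cq\eta<1/p .
\]
Choose \(u\) outside these events for all units of the layer. Replace \(I_j\) by a subinterval of \(I_j'\) of length \(\eta|I_j'|\) containing \(u_j\). On the new box, each preactivation differs from \(b+\sum_jf(u_j)\) by at most \(2q\eta\Delta_f\), so its sign is constant. This completes the induction. ∎

### A.2 Laws whose averages detect a product of biases

For even \(m\) and \(|u|\le1/2\), consider the probability law
\[
\pi_u(j)=(1+(-1)^ju)\,4^{-m}\binom{2m}{m+j},\qquad j\in\mathbb Z,\ |j|\le m .
\]
Its transform is
\[
M_{\pi_u}(a)=\cosh^{2m}(a/2)\,(1+u\Psi(a)),\qquad\Psi(a)=\tanh^{2m}(a/2).\tag{3}
\]
The parity bias of a convolution of such laws is the product of their biases. We amplify this product with a fixed signed measure, while keeping the result positive.

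**Lemma A.4 (Amplification).** *Let \(m\) be even and sufficiently large, \(1\le q\le m\), \(J=2qm\) and \(N=36J+\frac12\). There are a compactly supported signed measure \(G\) and a number \(t_*\), depending only on \((m,q)\), with the following property. Suppose that*
\[
4^{-m}\le|u_j|\le m^{-4}\quad(j\le2q),\qquad\prod_{j\le2q}u_j=\varsigma2^{-J},\quad\varsigma\in\{-1,1\}.
\]
*Then \(\nu=G*\pi_{u_1}*\dots*\pi_{u_{2q}}\) is a probability law on \([-N,N]\) with density at least \(e^{-CJ}\), and*
\[
\varsigma\Bigl(t_*-\int|x|\,d\nu\Bigr)\ge c,\qquad\varsigma\int\cos(\pi x)\,d\nu\ge c .\tag{4}
\]

*Proof.* For a sequence on \(\mathbb Z\), write \(\hat h(\theta)=\sum_jh(j)e^{ij\theta}\), and put \(y=\sin^2(\theta/2)\).

*A concentrated low-frequency law.* With \(\operatorname{sinc}t=\sin(t)/t\), define a probability law by
\[
\phi(j)=\phi(0)\operatorname{sinc}^4(j/16)\operatorname{sinc}^{2J}(j/(8J)).
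\]
Then \(\phi(0)\ge c\) and \(\sum_{|j|>32J}|j|\phi(j)\le C16^{-J}\). Up to normalization, \(\hat\phi\) is the density of a sum of independent uniform variables. Hence \(0\le\hat\phi\le1\), and \(\hat\phi\) is supported in \([-\frac12,\frac12]\) modulo \(2\pi\), where \(y\le1/16\). Let \(\phi^\circ\) be the restriction of \(\phi\) to \(|j|\le32J\).

*Deconvolution.* We use the polynomial \(D(y)=\sum_{k<J}\binom{J-1+k}{k}y^k\) of Daubechies (1988). The number \(1-(1-y)^JD(y)\) is the probability that a binomial variable with parameters \((2J-1,y)\) is at least \(J\). Thus, on \([0,1]\),
\[
0\le D(y)\le4^J,\qquad0\le1-(1-y)^JD(y)\le(4y)^J.\tag{5}
\]
Define a real sequence \(G_0\), supported in \(|j|\le33J\), by
\[
\hat G_0(\theta)=D(y)\hat\phi^\circ(\theta)+2^JD(1-y)\hat\phi^\circ(\theta+\pi).
\]
Replacing \(\phi^\circ\) by \(\phi\) changes this expression by \(O(2^{-J})\). The law \(\Pi=\pi_{u_1}*\dots*\pi_{u_{2q}}\) is supported in \(|j|\le J\), and \(\hat\Pi=\prod_j((1-y)^m+u_jy^m)\). Since \(q(4/15)^m=O(2^{-m})\),
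\[
\hat\Pi=\begin{cases}(1-y)^J(1+O(2^{-m})),&y\le1/16,\\ \varsigma2^{-J}y^J(1+O(2^{-m})),&y\ge15/16.\end{cases}
\]
With (5), this gives, uniformly in \(\theta\),
\[
\hat\Pi(\theta)\hat G_0(\theta)=\hat\phi(\theta)+\varsigma\hat\phi(\theta+\pi)+O(2^{-m}).\tag{6}
\]
Consequently \((\Pi*G_0)(j)=(1+\varsigma(-1)^j)\phi(j)+O(2^{-m})\), and this sequence vanishes for \(|j|>34J\).

*Positivity.* Let \(\mathsf b\) be the uniform law on the integers \(|j|\le35J\), and \(\mathsf u\) the uniform law on \([-\frac12,\frac12]\). Put
\[
G=Z^{-1}\,\mathsf u*(\mathsf b+G_0),\qquad Z=1+\hat G_0(0)=2+O(2^{-m}).
\]
The sequence \(\Pi*\mathsf b\) equals \(1/(70J+1)\) on \(|j|\le34J\). As \(J\le2m^2\), it dominates the error \(O(2^{-m})\) there. For \(34J<|j|\le36J\), it is at least \(\Pi(J)/(70J+1)\ge e^{-CJ}\). This proves the density claim.

*The two averages.* At \(\theta=\pi\), equation (6) and \(|\hat\Pi(\pi)|=2^{-J}\) give \(\int\cos(\pi x)\,d\nu=\varsigma/\pi+O(2^{-m})\).

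Next, put \(\bar g(j)=\int|j+x|\,d\mathsf u(x)=|j|+\frac14\mathbf 1_{j=0}\). Let \(\Pi_0\) be \(\Pi\) with all biases zero, and set \(t_*=Z^{-1}\sum_j\bar g(j)(\Pi_0*\mathsf b+\phi)(j)\). Since \(\|\Pi-\Pi_0\|_1\le\sum_j|u_j|\le2m^{-3}\),
\[
\int|x|\,d\nu=t_*+\frac\varsigma Z\sum_j(-1)^j\bar g(j)\phi(j)+O(1/m).
\]
Fejér's identity \(|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\theta}{1-\cos\theta}\,d\theta\) and \(\hat\phi(\pi)=0\) give
\[
\sum_j(-1)^j|j|\phi(j)=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\hat\phi(\theta+\pi)}{1-\cos\theta}\,d\theta\le-\frac{\phi(0)}2 .
\]
The sum with \(\bar g\) is thus at most \(-\phi(0)/4\), which proves (4). ∎

### A.3 Exact realization by a finite sequence

Unbounded weights can amplify any discretization error, so the realization must be exact. We adapt the topological argument of Bondarenko et al. (2013).

**Lemma A.5 (Exact quadrature).** *Let \(\nu\) be a probability law on \([-1,1]\) that dominates \(\gamma>0\) times Lebesgue measure. Let \(B\ge1\) and \(|\xi_r|,|\zeta_r|\le B\) for \(r\le H\). For every \(n\ge(CHB/\gamma)^C\), there are \(x_1,\dots,x_n\in[-1,1]\), with \(x_n=1\), such that*
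\[
\sum_jh(x_j,j/n)=\sum_j\int h(x,j/n)\,d\nu(x)
\]
*for every function \(h(x,s)=(c_0+c_1x+c_2s)e^{\xi_rx+\zeta_rs}\).*

*Proof.* Let \(\mathcal V\) be the span of the functions \(h(x,s)-\int h(\cdot,s)\,d\nu\), with the uniform norm on \([-1,1]\times[0,1]\).

*Derivative bounds.* Erdélyi (2007, Theorem 2) proves that a real exponential sum \(P\) with \(k\) real exponents \(\lambda_j\) satisfies \(\|P'\|_\infty\le C(k^2+\sum_j|\lambda_j|)\|P\|_\infty\) on a fixed interval. Letting pairs of exponents merge shows that, on \(\mathcal V\) and its derivatives, each partial derivative multiplies the norm by at most \(A=C(H^2+HB)\ge1\).

Let \(h\in\mathcal V\) have norm one. Each \(h(\cdot,s)\) has a zero, so \(\|\partial_xh\|_\infty\ge1/2\). Hence \(|\partial_xh|\ge1/4\) on a rectangle with sides \(cA^{-2}\), and
\[
\iint(1-x^2)(\partial_xh)^2\,d\nu\,ds\ge c\gamma A^{-6}.
\]

*A perturbed sequence.* Let \(x_j^0\) cycle through \(\lfloor\sqrt n\rfloor\) equally spaced quantiles of \(\nu\), and reset \(x_n^0=1\). The points \((x_j^0,j/n)\) integrate each 1-Lipschitz function against \(d\nu\,ds\) with error \(O(n^{-1/2})\). For \(\|h\|_\infty\le1\) and \(\epsilon=c'\gamma A^{-10}\), with \(c'\) small, put
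\[
x_j(h)=x_j^0+\epsilon(1-(x_j^0)^2)\,\partial_xh(x_j^0,j/n).
\]
These points lie in \([-1,1]\), and \(x_n(h)=1\). When \(\|h\|_\infty=1\) and \(n\ge CA^{38}\gamma^{-4}\), Taylor's formula gives
\[
\frac1n\sum_jh(x_j(h),j/n)\ge c\epsilon\gamma A^{-6}-\epsilon^2A^4-CA^3n^{-1/2}>0.\tag{7}
\]

*A zero of the error.* Fix an inner product on \(\mathcal V\), and let \(\Xi(h)\in\mathcal V\) represent the functional \(h'\mapsto\sum_jh'(x_j(h),j/n)\). If \(\Xi\) had no zero on the unit ball, Brouwer's theorem would give \(h=-\Xi(h)/\|\Xi(h)\|_\infty\), contradicting (7). A zero of \(\Xi\) supplies the sequence. ∎

### A.4 Assembly

*Proof of Theorem 2.2.* Take \(q,m\) from Proposition A.3 and \(G,J,N,t_*\) from Lemma A.4. Then \(J\le N\le C\kappa\).

*Reduction to the curve.* Consider tokens \(z_j=\lambda x_je_1\) with \(x_n=1\). The last lifted token is fixed. Up to an additive constant, the score of head \(r\) at position \(n\) is thus \(\xi_rx_j+\zeta_rj/n\), with \(|\xi_r|,|\zeta_r|\le3B^2\). Its value is affine in \((x_j,j/n)\).

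For a law \(\nu\) from Lemma A.4, apply Lemma A.5 to its image under \(x\mapsto x/N\). This is allowed because \(n\ge B^Ce^{C\kappa}\). The numerator and denominator of each head then equal those of a product law in token and position. Head \(r\) therefore outputs \(\alpha_r\Lambda_\nu(a_r)+\alpha_r'\), where \(a_r=\xi_r/N\) and \(\alpha_r,\alpha_r'\) do not depend on \(\nu\). Hence
\[
T(z)_n=\mathcal N\bigl((\Lambda_\nu(a_r))_{r\le H}\bigr)
\]
for one network \(\mathcal N\) as in Proposition A.3. By (3), \(M_\nu(a)=M_G(a)\cosh^{2J}(a/2)\prod_j(1+u_j\Psi(a))\). In particular \(M_G>0\) on \(\mathbb R\), and
\[
(\Lambda_\nu(a_r))_r=\mathbf x_0+\sum_{j\le2q}\mathbf c(u_j),\qquad s_r=\Psi'(a_r),\quad t_r=\Psi(a_r)\in[0,1],
\]
with \(\mathbf x_0\) independent of the biases.

*Two inputs.* Apply Proposition A.3 to \(\mathcal N-\lambda t_*/N\), obtaining \(u_1,\dots,u_q\). Put \(u_{q+j}=4^{-m}/u_j\in[4^{-m},2^{-m}]\), and multiply \(u_{2q}\) by \(\varsigma\). The product of the biases is \(\varsigma2^{-J}\), and \(p^{-8}\le m^{-4}\). Lemma A.4 thus applies for both signs.

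The two outputs, minus \(\lambda t_*/N\), have the same sign. By (4), the means of \(\lambda|x|/N\) under the two laws lie on opposite sides of \(\lambda t_*/N\), at distance at least \(c\lambda/N\).

The targets of the two sequences are close to these means. Indeed, in Lemma A.5 we may decrease \(\gamma\) to \(e^{-CJ}\) with \(C\) large. Every point then moves by at most \(\epsilon A\le e^{-CJ}\). The empirical law of the \(x_j\) thus integrates 1-Lipschitz functions against the rescaled \(\nu\) with error \(e^{-CJ}+O(n^{-1/2})\le N^{-2}\). One of the two sequences therefore has error at least \(c\lambda/N\).

For the second claim, take \(\lambda=1\) and \(g(z)=cN^{-\beta}\cos(\pi N\langle e_1,z\rangle)\), and repeat the argument with threshold zero. Since \(I_g=A_g\) at position \(n\), both claims also hold for \(I_g\). ∎

## B Proof of Theorem 2.3

Fix a unit vector \(e\), and let \(\nu\) be the empirical law of \(\langle e,z_j\rangle\), \(j\le i\). For \(a\in[0,1]\), a head with query \(1\), key \(a\langle e,z_j\rangle\) and value \(\langle e,z_j\rangle\) writes \(\Lambda_\nu(a)\) into a work coordinate. These are the probes of FHP, and their entries lie in \([-1,1]\). It suffices to recover Fourier coefficients from such values, uniformly over probability laws on \([-1,1]\).

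Write \(M=M_\nu\) and \(\Lambda=\Lambda_\nu\). Both \(|M(a)|\) and \(|M'(a)|\) are at most \(e^{|\operatorname{Re}a|}\), and \(M\) has no zero in \(|\operatorname{Im}a|<\pi/2\).

### B.1 An algebra of shallow functions

Let \(\mathcal W\) contain the functions \(F(x)=\int e^{i\langle w,x\rangle}\,d\mu(w)\) on \(\mathbb R^H\), with \(\mu\) a complex measure, for which
\[
\|F\|_{\mathcal W}=\|\mu\|_{\mathrm{TV}}+\sup_{x,\ t\ne1}\frac{|F(tx)-F(x)|}{|t-1|}<\infty .
\]
This norm is submultiplicative and does not increase under composition with a linear map. The Gaussian \(e^{-\|x\|^2}\) has norm at most \(C\) in every dimension. For \(0<\eta\le1\), the function
\[
\Phi_\eta(w)=\exp(-|\operatorname{Re}w|+i\operatorname{Im}w-\eta|\operatorname{Im}w|)
\]
on \(\mathbb C=\mathbb R^2\) is the characteristic function of a shifted pair of Cauchy variables. Its norm is at most \(C/\eta\).

The next lemma is a version of Barron's (1992) sampling argument that is valid on the whole space.

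**Lemma B.1 (Uniform ridge approximation).** *If \(\|F\|_{\mathcal W}\le A\) and \(0<\delta\le1\le A\), a ReLU network with one hidden layer of at most \(CH(A/\delta)^6\) units approximates \(\operatorname{Re}F\) within \(\delta\) on \(\mathbb R^H\).*

*Proof.* Put \(\epsilon=\delta/(3A)\) and \(k(s)=e^{is-\epsilon^2s^2/2}\). For a standard normal \(Z\), the function
\[
\mathbb E\,F((1+\epsilon Z)x)=\int k(\langle w,x\rangle)\,d\mu(w)
\]
is within \(\delta/3\) of \(F\). Write \(\mu\) as a combination of four probability laws, with coefficients of modulus at most \(A\).

Halfspaces have VC dimension \(H+1\). Each of these laws therefore has an empirical approximation on \(n\) points with error at most \(C\sqrt{H/n}\) on every halfspace (Vershynin, 2018, Theorem 8.3.23). We have \(k(s)=\int k'(b)\mathbf 1_{s>b}\,db\) and \(\|k'\|_1\le C/\epsilon\). Thus \(n=\lceil CH(A/\delta)^4\rceil\) gives a further uniform error of at most \(\delta/3\).

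Finally, the same variation bound lets us approximate \(k\) on \(\mathbb R\) within \(\delta/(12A)\) by a piecewise-affine interpolant with \(C(A/\delta)^2\) nodes. ∎

### B.2 Continuation between the zeros

**Proposition B.2 (Recovery of one Fourier coefficient).** *Let \(R\) be a sufficiently large integer, \(1\le\xi\le R^2\), \(H=20^R\) and \(a_r=r/(16H)\). There are \(S,F\in\mathcal W\) with norms at most \(e^{CR}\) and \(0\le S\le1\) such that, for every probability law on \([-1,1]\) and \(x=(\Lambda(a_r))_{r\le H}\),*
\[
|F(x)-S(x)M(i\xi)|\le2^{-R},\tag{8}
\]
\[
1-S(x)\le C\sqrt{\xi+R}/R\quad\text{if }|M(i\xi)|\ge e^{-R^{1/3}}.\tag{9}
\]

*Proof.* We describe a randomized walk from \(0\) to \(i\xi\). The function \(S\) will be its success probability and \(F\) its expected output. Write \(\mathbb D(c,r)\) for the open disc of centre \(c\) and radius \(r\).

*The walk.* For \(|\vartheta|\le\pi/4\), let \(\gamma=\gamma_\vartheta\) be the polygonal path through \(0\), \(\frac\xi2(\tan\vartheta+i)\) and \(i\xi\). Parametrize it by arclength on \([0,\ell]\), where \(\ell\le2\xi\). A state is a pair \((s,r)\), with centre \(c=\gamma(s)\). The initial state is \((0,1/8)\).

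An *acceptance* moves to \((\min\{s+r,\ell\},2r)\), and a *rejection* moves to \((s,r/2)\). The walk succeeds when \(s=\ell\), and otherwise aborts after \(R\) steps. At every step, \(2^{-R}/8\le r\le4\xi\). The function \(U=130\xi-\log|M|\) is therefore positive on \(\mathbb D(c,32r)\).

Call a history of decisions *sound* if \(M\) has no zero in \(\mathbb D(c,8r)\) at each of its acceptances. List the accepted centres and radii as \((c_k,r_k)\), \(k\ge1\), and add \((c_0,r_0)=(0,1/8)\). Then \(|c_{k+1}-c_k|\le r_k\) and \(r_{k+1}\le2r_k\). The current pair \((c,r)\) satisfies the same inequalities relative to the last listed pair. The set \(\mathcal O=\bigcup_k\mathbb D(c_k,4r_k)\) depends on the history but not on the law.

*Bounds along a sound history.* Harnack's inequality gives \(U\le130\xi(9/7)^{R+1}\le2^R\) at every listed centre and at the current one. If \(M\) has no zero in a disc \(\mathbb D(c,\varrho)\) on which \(U>0\), Carathéodory's inequality gives
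\[
|\Lambda^{(j-1)}(c)|/j!\le2U(c)\varrho^{-j}\qquad(j\ge1).\tag{10}
\]
Summing the Taylor series at \(c_k\) gives \(|\Lambda|\le U(c_k)/r_k\le8\cdot4^R\) on \(\mathbb D(c_k,4r_k)\), and hence on \(\mathcal O\).

*Linear access.* Let \(f\) be holomorphic on \(\mathcal O\), bounded by one, and zero at every \(a_r\). Dividing by \(\prod_r(z-a_r)\) on \(\mathbb D(0,1/2)\) shows that \(|f|\le2^{-H}\) on \(\mathbb D(0,1/16)\). By the three-circles theorem, a bound \(\epsilon\) on \(\mathbb D(c_k,r_k/2)\) gives the bound \(\epsilon^{1/3}\) on \(\mathbb D(c_k,2r_k)\). The latter disc contains \(\mathbb D(c_{k+1},r_{k+1}/2)\). Thus \(|f|\le2^{-H/3^{R+1}}\) on every \(\mathbb D(c_k,2r_k)\).

Consider the functionals
\[
t_j(f)=(16r)^jf^{(j-1)}(c)/j!\quad(1\le j\le6^R),\qquad w(f)=\int_\gamma f\,dz,
\]
the last only for a successful history. By Cauchy's estimate, their moduli on such \(f\) are at most
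\[
4\xi\,32^{6^R}2^{-H/3^{R+1}}\le e^{-6^R}.
\]
By the Hahn–Banach theorem, each differs from a linear combination of the evaluations at the \(a_r\) by a functional of norm at most \(e^{-6^R}\) on \(H^\infty(\mathcal O)\). We obtain linear maps \(\hat t(x),\hat w(x)\), independent of the law, such that on every sound history
\[
\|\hat t(x)-t(\Lambda)\|_2\le1,\qquad|\hat w(x)-w(\Lambda)|\le4^{-R}.
\]

*Testing the next disc.* At each step, accept with probability \(\chi=\exp(-16^{-R}\|\hat t(x)\|_2^2)\). Suppose the history so far is sound.

If \(\mathbb D(c,32r)\) contains no zero, then (10) gives \(\|\hat t\|_2\le2^{R+1}\). The rejection probability is then at most \(4^{1-R}\).

Conversely, suppose that \(\chi\ge4^{-R}\). The Taylor polynomial \(P(z)=\sum_{j\le6^R}t_j(\Lambda)((z-c)/(16r))^j\) of \(\log(M/M(c))\) is then bounded by \(5^R\) on \(\mathbb D(c,12r)\). The entire function \(Me^{-P}/M(c)-1\) vanishes to order greater than \(6^R\) at \(c\), and is bounded by \(e^{2^R+5^R}+1\) on that disc. On \(\mathbb D(c,8r)\), its modulus is thus at most
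\[
(2/3)^{6^R}\bigl(e^{2^R+5^R}+1\bigr)<1 .
\]
Hence \(M\) has no zero in \(\mathbb D(c,8r)\).

Call a run *faithful* if it is sound and \(\mathbb D(c,32r)\) contains a zero at each rejection. The two cases show that a run is faithful with probability at least \(1-R4^{1-R}\).

*The output.* Let \(S_\vartheta(x)\) be the success probability. Let \(F_\vartheta(x)\) be the expectation of \(\Phi_\eta(\hat w(x))\mathbf 1_{\mathrm{success}}\), with \(\eta=20^{-R}\). These functions are defined for all \(x\in\mathbb R^H\). Each is a sum over at most \(2^R\) histories, whose probabilities are products of at most \(R\) factors \(\chi\) or \(1-\chi\). Their norms are therefore at most \(e^{CR}\).

On a faithful successful run, \(e^{w(\Lambda)}=M(i\xi)\), \(\operatorname{Re}w(\Lambda)\le0\) and \(|w(\Lambda)|\le5^R\). Hence \(|\Phi_\eta(\hat w)-M(i\xi)|\le C4^{-R}\). Since \(|\Phi_\eta|\le1\), this proves (8) for each \(\vartheta\).

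*Length of a faithful run.* Let \(\mathsf d(z)\) be the distance to the set \(\mathcal Z\) consisting of the zeros of \(M\) and the point \(-8\). Put
\[
\mathcal I(\vartheta)=\int_{\gamma_\vartheta}\frac{|dz|}{\mathsf d(z)}.
\]
The inequality \(\mathsf d(c)\le64r\) holds initially and is preserved by every faithful step. Each nonterminal acceptance thus contributes at least \(1/65\) to \(\mathcal I\). Since \(\mathsf d\) is 1-Lipschitz and \(\mathsf d(0)\ge1\), we also have \(\mathsf d\ge e^{-\mathcal I}\) along the path.

Suppose a faithful run aborts after \(n_+\) acceptances and \(n_-\) rejections. Then \(n_+\le65\mathcal I\), and its final radius satisfies \(2^{n_+-n_-}/8\ge e^{-\mathcal I}/64\). Therefore \(R=n_++n_-\le132\mathcal I+3\). Every faithful run thus succeeds if \(\mathcal I\le R/200\).

*Averaging over paths.* Put \(\delta=e^{-R^{1/3}}\) and suppose \(|M(i\xi)|\ge\delta\). Polar coordinates at the two endpoints give
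\[
\int_{-\pi/4}^{\pi/4}\mathcal I(\vartheta)\,d\vartheta\le\sum_{b\in\{0,i\xi\}}\int_{\mathbb D(b,\xi)}\frac{dA(z)}{|z-b|\,\mathsf d(z)},
\]
where \(dA\) is area measure. The bound on \(M'\) excludes zeros from \(\mathbb D(b,\delta/3)\), so \(\mathbb D(b,\delta/6)\) contributes \(O(1)\).

By Jensen's formula, \(\mathbb D(b,2r)\) contains at most \(n_r=C(r+R^{1/3})\) points of \(\mathcal Z\). The set \(\{\mathsf d<t\}\cap\mathbb D(b,r)\) thus has area at most \(\pi\min\{n_rt^2,r^2\}\). Integrating against \(dt/t^2\) gives \(\int_{\mathbb D(b,r)}dA/\mathsf d\le2\pi r\sqrt{n_r}\). The annulus \(r/2\le|z-b|<r\) therefore contributes at most \(C\sqrt{r+R^{1/3}}\). Summing over the \(O(R^{1/3})\) dyadic radii between \(\delta/6\) and \(\xi\) gives
\[
\int_{-\pi/4}^{\pi/4}\mathcal I(\vartheta)\,d\vartheta\le C\sqrt{\xi+R}.\tag{11}
\]

Choose \(\vartheta\) uniformly and round it to a point \(\bar\vartheta\) of a grid of mesh at most \(4^{-R}\) in \([-\pi/4,\pi/4]\). If \(\mathcal I(\vartheta)\le R/800\), then \(\mathsf d\ge e^{-R}\) on \(\gamma_\vartheta\). Corresponding points of the two paths are within \(\xi4^{-R}\le e^{-R}/2\), so \(\mathcal I(\bar\vartheta)\le4\mathcal I(\vartheta)\le R/200\). Define the finite averages \(S=\mathbb E S_{\bar\vartheta}\) and \(F=\mathbb E F_{\bar\vartheta}\). They satisfy (8) and the norm bounds. Markov's inequality and (11) give (9). ∎

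### B.3 Assembly

*Proof of Theorem 2.3.* Allowing \(k\) attempts of the walk gives \(F_k=F\sum_{j<k}(1-S)^j\), whose norm is at most \(e^{CkR}\). By (8) and (9), for every law,
\[
|F_k(x)-M(i\xi)|\le k2^{-R}+e^{-R^{1/3}}+\bigl(C\sqrt{\xi+R}/R\bigr)^k.\tag{12}
\]

*The absolute value.* On \([-1,1]\),
\[
|t|=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jt)}{j^2}.
\]
Keep the terms with \(\pi j\le R^2\) and apply (12) with \(k=4\). The total error is at most
\[
CR^{-2}+C\sum_{j\le R^2}\frac{(j+R)^2}{j^2R^4}\le CR^{-2}.
\]
Lemma B.1, with \(\delta=R^{-2}\), realizes the sum by one hidden layer. The transformer has \(e^{CR}\) parameters. Taking \(R=\lfloor c\log p\rfloor\) proves (a).

*Smooth integrands.* Extend \(g\) to a \(2\pi\)-periodic \(C^\beta\) function on \(\mathbb R^d\) of comparable norm. Put \(K=cR^2\), with \(c\) small enough that the right side of (9) is at most \(1/2\) for \(\xi\le K\). Jackson's theorem gives a trigonometric polynomial \(\sum_{\|\mathbf j\|\le K}c_{\mathbf j}e^{i\langle\mathbf j,z\rangle}\) within \(CK^{-\beta}\) of \(g\), with \(|c_{\mathbf j}|\le C\). For each \(\mathbf j\ne0\), use separate heads with \(e=\mathbf j/\|\mathbf j\|\) and \(\xi=\|\mathbf j\|\). It suffices to recover each \(M(i\xi)\) within \(CK^{-d-\beta}\).

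With one hidden layer, take \(k=\lceil C\log R\rceil\) in (12) and apply Lemma B.1. The size is \(e^{CR\log R}\), so we may take \(R\asymp\log p/\log\log p\).

With two hidden layers, (8) and (9) give
\[
\bigl|F/\max\{S,1/2\}-M(i\xi)\bigr|\le Ce^{-R^{1/3}}.
\]
The first layer approximates \(S\) and \(\operatorname{Re}(c_{\mathbf j}F)\) by Lemma B.1. The second approximates the Lipschitz map \((a,b)\mapsto a/\max\{b,1/2\}\) on a fixed square. After a cutoff and mollification, the same lemma does this within \(K^{-d-\beta}\) using \(K^C\) units. The total size is \(e^{CR}\), so we may take \(R\asymp\log p\). This proves (b).

*Polynomial size.* Apply Jackson's theorem to \(|k\log w|\) on \([e^{-1/k},e^{1/k}]\), after rescaling this interval to \([-1,1]\). It gives
\[
|t|=\sum_{j=0}^kc_je^{jt/k}+O(1/k)\quad(|t|\le1),\qquad\sum_j|c_j|\le(Ck)^k.
\]
It therefore suffices to compute each \(M(j/k)\) within \(2^{-b}\), where \(b=\lceil Ck\log k\rceil\).

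The function \(\Lambda\) is holomorphic and bounded by \(1/\cos1\) on \(|\operatorname{Im}a|\le1\). Gaussian quadrature with \(O(b)\) nodes thus gives \(\log M(j/k)=\int_0^{j/k}\Lambda\), within \(2^{-b-4}\), as a linear combination of heads. This logarithm lies in \([-1,1]\). Approximate the exponential by its Taylor polynomial of degree \(O(b)\), and form the powers by \(O(\log b)\) rounds of parallel multiplications. A ReLU network of depth and size \(O(b)\) multiplies two bounded numbers within \(2^{-Cb}\) (Yarotsky, 2017, Proposition 3). The total depth is \(O(k\log^2k)\) and the size is polynomial in \(k\). This proves (c).

*The integrator.* The position \(i/n\) is a residual coordinate. For \(I_g\) in (a) and (b), multiply \(F\) and the constant term by a fixed smooth, compactly supported function of this coordinate that equals the identity on \([0,1]\). This function belongs to \(\mathcal W\). In (c), add one multiplication. ∎
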